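# Local Maxima and Hardness of Discriminative Learning in Bayesian Network Classifiers via Obstruction Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the structures for which the conditional likelihood of a discrete Bayesian network classifier is easy to maximize on complete data. A graphical condition, perfectness, has been known since 2003 to make the problem convex. We prove that it is also necessary, in three senses. Every imperfect structure has arbitrarily bad spurious valleys for all state spaces, has spurious local maxima for suitable state spaces, and is NP-hard to train when the state spaces are part of the input. The proofs collapse the classifier onto a subnetwork that we call an obstruction hull. We also show that local maxima with positive parameters are global whenever the number of classes is at most an explicit threshold, which always covers two classes. Finally, when the structure is part of the input, the optimal log-loss is NP-hard to approximate within any factor, even with binary variables and two feature parents per node.

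**Keywords:** Bayesian network classifier; Conditional likelihood; Collapsibility; Local maxima; NP-hardness

## 1 Introduction

A Bayesian network classifier predicts a class variable from its posterior distribution in a Bayesian network. The family includes naive Bayes, tree-augmented naive Bayes (Friedman et al., 1997) and $k$-dependence classifiers (Sahami, 1996). The joint likelihood of these models is maximized by counting. When the structure is misspecified, however, better predictions are often obtained by maximizing the conditional likelihood of the class given the features (Ng and Jordan, 2002; Grossman and Domingos, 2004; Greiner et al., 2005). This objective generally has no closed-form maximizer and is usually optimized by local search.

Wettig et al. (2003) and Roos et al. (2005) found a graphical condition, here called perfectness, under which the classifier is a reparametrized logistic regression model. All local maxima are then global. They also showed by a small example that the objective can be multimodal when the condition fails. This left open whether the condition is necessary. The normalization of the probability tables causes a similar difficulty in maximum margin training (Guo et al., 2005), and V-structures complicate the description of decision boundaries (Varando et al., 2015). On the computational side, Greiner et al. (2005) proved that maximizing the conditional likelihood is NP-hard for incomplete samples. Their reduction relies on missing values. To our knowledge, the complexity for complete samples has remained open.

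A bad example on a small network does not automatically extend to a network that contains it, because the additional tables may offer a way out of a local maximum. For the joint likelihood, the theory of collapsibility describes when estimation can be confined to a subgraph (Asmussen and Edwards, 1983; Xie and Geng, 2009). We need a counterpart for the conditional likelihood, which does not split into one term per table.

We therefore ask which structures are free of spurious maxima and which can be trained in polynomial time. Our contributions are the following.

(i) Every imperfect structure contains an *obstruction hull*, which can be found in polynomial time. Suitable samples collapse the conditional likelihood onto this hull, with an error bound that is uniform over all parameters (Theorem 1).

(ii) Perfectness is necessary for the absence of spurious local maxima and of spurious valleys. Valleys occur for all state spaces (Theorem 4). Local maxima depend on the number of classes: they are absent up to one threshold and, if the features have at least three states, present above a second (Theorems 2 and 3). The two thresholds coincide under a simple graphical condition.

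(iii) For each fixed structure, training on complete data takes polynomial time if the structure is perfect and is NP-hard otherwise (Theorem 5). For binary 2-dependence classifiers, the optimal log-loss cannot be approximated within any factor unless P = NP (Theorem 6).

Section 2 fixes the notation. Section 3 introduces obstruction hulls and proves the collapsibility theorem. Sections 4 and 5 treat the likelihood surface and the computational complexity. Section 6 concludes.

## 2 Preliminaries

### 2.1 Bayesian Network Classifiers

Let $G$ be a directed acyclic graph (DAG) on $\{Y\}\cup V$. The class $Y$ takes $c$ values. Each feature $v\in V$ has a state space $\mathcal X_v=\{0,\dots,r_v-1\}$, and $\mathcal X_A=\prod_{v\in A}\mathcal X_v$.

Label the children of $Y$ as $1,\dots,m$ in a topological order. Below, "child" always means a child of $Y$. Put
$$F_0=pa(Y),\qquad \pi_j=pa(j)\setminus\{Y\},\qquad F_j=\pi_j\cup\{j\}\quad(1\le j\le m).$$
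Let $V_0$ be the set of features that are not children, and let $V_j=V_0\cup\{1,\dots,j\}$. Then $F_0\subseteq V_0$ and $\pi_j\subseteq V_{j-1}$.

The tables of the features in $V_0$ cancel from the posterior, so
$$p_\theta(y\mid x)\ \propto\ \theta_0(y\mid x_{F_0})\prod_{j=1}^m\theta_j(x_j\mid x_{\pi_j},y).\tag{1}$$
We work under two assumptions.

*Assumption 1.* Every variable has at least two states, and every observation is complete.

*Assumption 2.* The parameter space $\Theta$ consists of all strictly positive conditional probability tables $\theta=(\theta_0,\dots,\theta_m)$.

### 2.2 Conditional Likelihood and Perfect Structures

A sample is described by its counts $n(x,y)$. We allow nonnegative rational weights, since multiplying by a common denominator turns them into counts. Write $n(x)=\sum_y n(x,y)$ and $n(y\mid x)=n(x,y)/n(x)$. The conditional log-likelihood and the excess loss are
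$$\ell(\theta)=\sum_{x,y}n(x,y)\log p_\theta(y\mid x),\qquad L(\theta)=\sum_x n(x)\,\mathrm{KL}\big(n(\cdot\mid x)\,\|\,p_\theta(\cdot\mid x)\big).$$
The sum $L+\ell$ does not depend on $\theta$.

**Definition 1.** A *spurious local maximum* is a local maximizer $\theta\in\Theta$ of $\ell$ with $\ell(\theta)<\sup_\Theta\ell$. A *spurious valley* is a path component of a set $\{\theta:L(\theta)<t\}$ on which the infimum of $L$ exceeds $\inf_\Theta L$.

The second notion is adapted from Venturi et al. (2019). No continuous ascent of $\ell$ can leave a spurious valley, even if the valley contains no local maximum.

**Definition 2** (Wettig et al., 2003). A set $A\subseteq V$ is *covered* if $A\subseteq F_0$, or if $A\subseteq F_k$ for some child $k\in A$. The structure $G$ is *perfect* if every $\pi_j$ is covered.

Equivalently, every child $j$ has a parent $k$ with $pa(j)\subseteq pa(k)\cup\{k\}$. Naive Bayes and tree-augmented naive Bayes are perfect. The next lemma is the known positive result, in the form that we need.

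**Lemma 1** (Wettig et al., 2003; Roos et al., 2005). Let $G$ be perfect. Consider the logistic model with scores $\sum_{k=0}^m w_k(x_{F_k},y)$, where the tables $w_k$ are arbitrary. There is a continuous map from the tables $w$ onto $\Theta$ that preserves the posterior. In particular, no sample has a spurious valley.

*Proof.* For $j=m,\dots,1$, subtract $\log\sum_{x_j}e^{w_j}$ from $w_j$ and add it to a fixed table $w_k$ with $k<j$ and $\pi_j\subseteq F_k$. Then normalize $w_0$ over $y$ and exponentiate. This preserves the posterior and sends $\log\theta$ to $\theta$. The logistic loss is convex, so every sublevel set of $L$ is a continuous image of a convex set. ∎

## 3 Collapse onto Obstruction Hulls

This section locates the part of an imperfect structure that prevents convexity and shows how a sample can isolate it.

### 3.1 Properties of Obstruction Hulls

**Definition 3.** An *obstruction* is a set $B$ that is contained in some $\pi_j$ and is not covered. For an inclusion-maximal obstruction $B$, put
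$$W(B)=\{j\ge1:B\subseteq\pi_j\}.$$
The set $B\cup W(B)$ is its *obstruction hull*.

Obstructions are nonempty, and $B\cap W(B)=\emptyset$.

**Lemma 2.** The structure $G$ is perfect if and only if it has no obstruction. If $B$ is a maximal obstruction and $W=W(B)$, then:

(i) for $0\le k\le m$, we have $B\subseteq F_k$ if and only if $k\in W$;

(ii) for $j\in W$, the set $F_j\setminus B$ is contained in $W$ and is complete in $G$.

*Proof.* If $G$ is imperfect, some $\pi_j$ is an obstruction. Conversely, let $B$ be an obstruction, and take the smallest $j$ with $B\subseteq\pi_j$. Since $B$ is not covered, $\pi_j\not\subseteq F_0$. Suppose that $\pi_j\subseteq F_k$ for a child $k\in\pi_j$. If $k\in B$, then $B$ is covered. If $k\notin B$, then $B\subseteq\pi_k$ with $k<j$. Both are impossible, so $G$ is imperfect.

For (i), suppose that $B\subseteq F_k$. As $B$ is not covered, $k\ne0$ and $k\notin B$. Hence $B\subseteq\pi_k$. The converse is clear.

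For (ii), start with $A=F_j$. As long as $A\supsetneq B$, the set $A$ is covered. Initially it is covered by $j$, and after $j$ is removed it is covered by the maximality of $B$. Since $B\not\subseteq F_0$, there is a child $k\in A$ with $A\subseteq F_k$. By (i), $k\in W$, so $k\notin B$. Every other element of $A$ is a parent of $k$. Remove $k$ and repeat. The removed vertices form $F_j\setminus B$, lie in $W$, and are pairwise adjacent. ∎

Define two thresholds, with both minima taken over the maximal obstructions:
$$\kappa_-=\min_B\ \max_{j\in W(B)}|\mathcal X_{F_j\setminus B}|,\qquad \kappa_+=\min_B|\mathcal X_{W(B)}|.$$
Both are infinite for perfect structures. By Lemma 2, $2\le\kappa_-\le\kappa_+$. If every $W(B)$ is complete, then $\kappa_-=\kappa_+$, because the last $j\in W(B)$ has $F_j\setminus B=W(B)$.

**Example 1.** Let $1,\dots,5$ be children of $Y$, with
$$\pi_1=\pi_2=\emptyset,\qquad \pi_3=\{1,2\},\qquad \pi_4=\{1,2,3\},\qquad \pi_5=\{4\}.$$
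The only obstruction is $B=\{1,2\}$, and $W(B)=\{3,4\}$. Thus $\kappa_-=\kappa_+=r_3r_4$.

The proof of Lemma 2 gives the following procedure.

**Algorithm 1** (Identifying obstruction hulls).

1. For each child $j$, set $A\leftarrow F_j$. While some child $k\in A$ satisfies $A\subseteq F_k$, remove $k$ from $A$. Record the final set if it is not contained in $F_0$.
2. Return the inclusion-maximal recorded sets $B$, together with $W(B)$.

**Proposition 1.** Algorithm 1 returns exactly the maximal obstructions, in time $O(|V|^3)$.

*Proof.* Every recorded set is an obstruction. By the proof of Lemma 2(ii), a maximal obstruction $B$ is recorded for each $j\in W(B)$. This proves correctness. In each removal step, only the last child in $A$ needs to be tested. Hence both stages use $O(|V|^2)$ inclusion tests. ∎

### 3.2 Collapsibility of the Conditional Likelihood

Fix a maximal obstruction $B$, and write $W=W(B)$ and $\mathcal Z=\mathcal X_W$. We call the elements of $\mathcal Z$ *cells*. Let $\mathcal E$ be the set of positive distributions on $\mathcal Z$ that factorize according to the induced DAG $G_W$. By Lemma 2(ii),
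$$\prod_{j\in W}\theta_j(x_j\mid x_{\pi_j},y)=P^u_y(x_W),\qquad u=x_B,$$
and the distributions $P^u_y$ range independently over $\mathcal E$. Write $P^u=(P^u_y)_y\in\mathcal E^c$.

All parent sets in $G_W$ are complete. For such a DAG, factorization according to the DAG is equivalent to factorization over the complete sets of its skeleton (Lauritzen, 1996, Chapter 3). Thus $\mathcal E$ is closed under multiplication by a positive function of $x_Q$, followed by normalization, whenever $Q\subseteq W$ is complete. It also contains all positive product distributions, so its closure $\overline{\mathcal E}$ contains all point masses.

For $P\in\mathcal E^c$ and weights $\nu(z,y)$ of total weight $|\nu|$, define
$$S_z=\sum_yP_y(z),\qquad q_P(y\mid z)=\frac{P_y(z)}{S_z},\qquad \Lambda_\nu(P)=\sum_z\nu(z)\,\mathrm{KL}\big(\nu(\cdot\mid z)\,\|\,q_P(\cdot\mid z)\big).$$
This is the excess loss of a classifier on $W$ whose class prior is held uniform.

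Call $x$ an *anchor* if $x_a=0$ for some $a\in B$. For $v\in\mathbb R^c$, let $\|v\|=\max_yv_y-\min_yv_y$. Put
$$\delta(\theta)=\max_{x\text{ anchor}}\|\log p_\theta(\cdot\mid x)\|,$$
and let $e_\theta(x,y)$ be the sum of the logarithms of the factors in (1) whose indices lie outside $W$. Then
$$p_\theta(y\mid x)\ \propto\ P^{x_B}_y(x_W)\,e^{e_\theta(x,y)}.\tag{2}$$

**Lemma 3.** Let $C_0=2^{|B|}(2|W|+1)$, $\theta\in\Theta$ and $\delta=\delta(\theta)$.

(i) For every $x$, we have $\|e_\theta(x,\cdot)\|\le C_0\delta$.

(ii) If $n(x,y)=M$ for all anchors $x$ and all $y$, then the anchors contribute at least $M(t\delta-2t^2)$ to $L(\theta)$, for every $t\in[0,1]$.

*Proof.* (i) Let $p_j(y\mid x_{V_j})$ be proportional to the product of the factors $0,\dots,j$ in (1). Summing out $x_m,\dots,x_{j+1}$ shows that $p_j(\cdot\mid x_{V_j})$ is a convex combination of the posteriors $p_\theta(\cdot\mid x')$, where $x'$ extends $x_{V_j}$.

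Let $x$ be an anchor and $j\in W$. Since $B\subseteq V_{j-1}$, all extensions of $x_{V_{j-1}}$ are anchors. The set $\{p:\|\log p\|\le\delta\}$ is convex, because it is defined by the inequalities $p_y\le e^\delta p_{y'}$. It therefore contains both $p_{j-1}(\cdot\mid x_{V_{j-1}})$ and $p_j(\cdot\mid x_{V_j})$. Their ratio is proportional to $\theta_j(x_j\mid x_{\pi_j},\cdot)$, so
$$\|\log\theta_j(x_j\mid x_{\pi_j},\cdot)\|\le2\delta.$$
By (2), $\|e_\theta(x,\cdot)\|\le(2|W|+1)\delta$ at every anchor.

For arbitrary $x$ and $A\subseteq B$, let $x^A$ be obtained by setting the coordinates in $A$ to zero. By Lemma 2(i), every term of $e_\theta$ omits some coordinate of $B$. Hence
$$\sum_{A\subseteq B}(-1)^{|A|}e_\theta(x^A,y)=0.$$
Every $x^A$ with $A\neq\emptyset$ is an anchor, and the bound follows.

(ii) Let $p$ be the posterior at an anchor that attains $\delta$. This anchor contributes $-M\sum_y\log(cp_y)$. Replacing the largest and smallest entries of $p$ by their average lowers this expression by $2M\log\cosh(\delta/2)$ and leaves it nonnegative. Jensen's inequality and the bound $\mathrm{KL}\le\chi^2$ give
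$$\log\cosh s\ \ge\ ts-\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+t}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\ \ge\ ts-t^2.$$
Take $s=\delta/2$. ∎

Write $\langle u,z\rangle$ for the configuration with $x_B=u$, $x_W=z$ and all other coordinates zero. Let $\mathbf 1=(1,\dots,1)\in\mathcal X_B$. The *$M$-lift* of $\nu$ is the sample with weight $M$ on each pair $(x,y)$ with $x$ an anchor, weight $\nu(z,y)$ on $(\langle\mathbf 1,z\rangle,y)$, and weight zero elsewhere.

**Theorem 1.** Let $M\ge C_0|\nu|$, and let $L$ be the excess loss of the $M$-lift of $\nu$.

(i) For every $P\in\mathcal E^c$, some $\theta\in\Theta$ has $P^{\mathbf 1}=P$ and $L(\theta)=\Lambda_\nu(P)$.

(ii) For every $\theta\in\Theta$,
$$L(\theta)\ \ge\ \Lambda_\nu(P^{\mathbf 1})-\frac{2C_0^2|\nu|^2}{M}.$$

*Proof.* For (i), set $P^{\mathbf 1}=P$ and make all remaining conditional distributions uniform. For (ii), equation (2) and Lemma 3(i) give
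$$\big|\log p_\theta(y\mid\langle\mathbf 1,z\rangle)-\log q_{P^{\mathbf 1}}(y\mid z)\big|\le C_0\delta.$$
By Lemma 3(ii), $L(\theta)\ge\Lambda_\nu(P^{\mathbf 1})-C_0|\nu|\delta+M(t\delta-2t^2)$. Take $t=C_0|\nu|/M$. ∎

Theorem 1 says that the tables outside the hull can improve the fit only by an arbitrarily small amount, however they are attached to it.

## 4 Local Maxima and Valleys for Imperfect Structures

We begin with a positive result that reaches beyond perfect structures. Its proof moves a rank-deficient local maximizer without changing the objective. This device is familiar from low-rank optimization and linear networks (Burer and Monteiro, 2005; Laurent and von Brecht, 2018).

**Theorem 2.** If $c\le\kappa_-$, then no sample has a spurious local maximum. In particular, this holds for every structure when $c=2$.

*Proof.* Let $\theta$ be a local maximizer. Put $R(x,y)=n(x,y)-n(x)p_\theta(y\mid x)$, and let $R_A(x_A,y)$ be the sum of $R$ over the features outside $A$. Note that $\sum_yR(x,y)=0$.

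The function $\ell$ is concave in the array of scores, that is, in the logarithm of the right side of (1). Its gradient with respect to this array is $R$. The difference between any two score arrays of the model is a sum of functions of $(x_{F_k},y)$. It therefore suffices to prove that $R_{F_k}=0$ for all $k$. Stationarity in the individual tables gives
$$R_{F_0}=0,\qquad R_{F_j}=\theta_j\,R_{\pi_j}\quad(1\le j\le m).\tag{3}$$

We claim that $R_B=0$ for every maximal obstruction $B$. Choose $j\in W(B)$ such that $Q=F_j\setminus B$ has $|\mathcal X_Q|\ge c$. Fix $u\in\mathcal X_B$, and put
$$\lambda_y=R_B(u,y),\qquad K(s,y)=P^u_y(X_Q=s)>0.$$
The set $Q$ is complete, so we may multiply $P^u_y$ by $\exp(t\,1\{x_Q=s\})$ and normalize without leaving $\mathcal E$. Differentiating $\ell$ at $t=0$ gives
$$R_{B\cup Q}(u,s,y)=\lambda_yK(s,y).\tag{4}$$
Summing over $y$ yields $K\lambda=0$.

Suppose that $\lambda\ne0$. Then $\operatorname{rank}K<c\le|\mathcal X_Q|$, so some $h\ne0$ satisfies $\sum_sh(s)K(s,y)=0$ for all $y$. For every $y$, replace $P^u_y$ by $P^u_y\cdot(1+th(x_Q))$. For small $t$ these are again distributions in $\mathcal E$. The multiplier does not depend on $y$, so the posterior and $R$ are unchanged.

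For small $t\ne0$, the new parameter is therefore also a local maximizer. Applying (4) to it gives $t\lambda_yK(s,y)h(s)=0$ for all $s$ and $y$. This is a contradiction, and the claim follows.

Each $\pi_j$ is contained in a maximal obstruction or in some $F_k$ with $k<j$. By the claim, (3) and induction on $j$, all $R_{F_j}$ vanish. ∎

For the converse, we first construct a spurious optimum on the hull. The mechanism is simple: a class that is almost never observed must still place its prior mass somewhere, and different placements give different local optima. We use the free entries of the tables of $G_W$ as coordinates on $\mathcal E^c$.

**Lemma 4.** Suppose that $c>|\mathcal Z|$. There are positive rational weights $\nu$, a rational point $P^*\in\mathcal E^c$ and a point $P'\in\mathcal E^c$ such that:

(i) $\Lambda_\nu$ has zero gradient and positive definite Hessian at $P^*$;

(ii) the derivative of $P\mapsto q_P$ is injective at $P^*$;

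(iii) $\Lambda_\nu(P')<\Lambda_\nu(P^*)$.

*Proof.* Let $D=|\mathcal Z|\ge2$ and $k=c-D\ge1$. Number the cells $1,\dots,D$ and the classes $1,\dots,c$.

*Step 1: a minimum on the boundary.* Give the pair $(z,z)$ weight $w_z$, where $w_1=3$ and $w_z=2$ otherwise. Give all other pairs weight zero. The loss is
$$\Lambda_0(P)=\sum_zw_z\log\frac{S_z}{P_z(z)}.$$
For $i=1,2$, let $P^{(i)}\in\overline{\mathcal E}^{\,c}$ put class $y\le D$ on cell $y$ and all other classes on cell $i$. Then
$$\Lambda_0(P^{(1)})=3\log(1+k)>2\log(1+k)=\Lambda_0(P^{(2)}).$$
At $P^{(1)}$, the partial derivatives with respect to the entries $P_y(z)$ are as follows.

| | $z=1$ | $z\ne1$ |
|---|---|---|
| $y=z$ | $-3k/(1+k)$ | $0$ |
| $y\ne z$ | $3/(1+k)$ | $2$ |

For each class, the derivative is strictly smallest at the cell that carries its mass. Hence $P^{(1)}$ is a strict local minimizer, even on the full product of simplices. Choose a compact neighborhood $\mathcal N$ of $P^{(1)}$ in $\overline{\mathcal E}^{\,c}$ on which it is the unique minimizer and on which every $P_z(z)\ge1/2$. Also fix $P'\in\mathcal E^c$ near $P^{(2)}$ with $\Lambda_0(P')<\Lambda_0(P^{(1)})$.

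*Step 2: moving into the interior.* Add $\varepsilon>0$ to every weight. Up to a constant, the loss becomes $\Lambda_0+\varepsilon\Gamma$, where $\Gamma=-\sum_{z,y}\log q_P(y\mid z)$. On $\mathcal N$, the function $\Gamma$ is continuous with values in $[0,\infty]$, and it is finite exactly at the positive points. A minimizer $P^\varepsilon$ on $\mathcal N$ therefore exists and is positive. It belongs to $\mathcal E^c$, because factorization passes to positive limits.

Comparison with fixed positive points near $P^{(1)}$ shows that the minimum tends to $\Lambda_0(P^{(1)})$ as $\varepsilon\to0$. Thus $P^\varepsilon\to P^{(1)}$. For small $\varepsilon$, the point $P^\varepsilon$ is a local minimizer on $\mathcal E^c$, and $P'$ has smaller loss.

For small $\varepsilon$, the matrix $(q_P(y\mid z))_{y,z\le D}$ is also invertible near $P^\varepsilon$. The equations $\sum_zS_zq_P(y\mid z)=1$ then recover $S$, and hence $P$, smoothly from $q_P$. So the derivative of $P\mapsto q_P$ is injective at $P^\varepsilon$.

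*Step 3: nondegeneracy and rationality.* Add $\eta\,q_{P^\varepsilon}(y\mid z)$ to the weights. Up to a constant, this adds $\eta\sum_z\mathrm{KL}(q_{P^\varepsilon}(\cdot\mid z)\,\|\,q_P(\cdot\mid z))$ to the loss. The added term has zero gradient at $P^\varepsilon$, and its Hessian there is positive definite by injectivity. For small $\eta>0$, properties (i)–(iii) now hold at $P^\varepsilon$ with real weights.

Stationarity at $P$ is the linear system $\sum_{z,y}\nu(z,y)\nabla\log q_P(y\mid z)=0$ in $\nu$. By injectivity, it has full row rank near $P^\varepsilon$, so its solution space varies continuously with $P$. At rational $P$ its coefficients are rational, and its rational solutions are dense among all solutions. Choose a rational $P^*$ near $P^\varepsilon$ and a rational solution $\nu$ near the current weights. All remaining requirements are open conditions. ∎

**Theorem 3.** Let $B$ be a maximal obstruction whose variables have at least three states each. If $c>|\mathcal X_{W(B)}|$, then some sample has a spurious local maximum.

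*Proof.* Take $\nu$, $P^*$ and $P'$ from Lemma 4, and write $q^*=q_{P^*}$. Define
$$\rho(z,y)=\nu(z,y)-\nu(z)q^*(y\mid z),\qquad J(P)=\sum_{z,y}\rho(z,y)\log\frac{P_y(z)}{P^*_y(z)},$$
$$\Delta(P)=\sum_z\nu(z)\,\mathrm{KL}\big(q^*(\cdot\mid z)\,\|\,q_P(\cdot\mid z)\big).$$
Since $\sum_y\rho(z,y)=0$, we have $\Lambda_\nu(P)-\Lambda_\nu(P^*)=\Delta(P)-J(P)$. Both $\Delta$ and $J$ vanish at $P^*$, together with their gradients. Both $\Delta$ and $\Delta-J$ have positive definite Hessians there.

For $u\in\{1,2\}^B$, let $\sigma_u=(-1)^{|\{a:\,u_a=2\}|}$. Put $\alpha_u=1$ if $\sigma_u=1$, and let $\alpha_u$ be a large integer otherwise. Then there is $\gamma>0$ such that
$$\alpha_u\Delta(P)-\sigma_uJ(P)\ \ge\ \gamma|P-P^*|^2\tag{5}$$
for all these $u$ and all $P$ near $P^*$.

Give weight $M$ to each pair $(x,y)$ with $x$ an anchor, and put
$$n(\langle u,z\rangle,y)=\alpha_u\nu(z)q^*(y\mid z)+\sigma_u\rho(z,y),\qquad u\in\{1,2\}^B.$$
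These weights are rational. They equal $\nu$ when $\sigma_u=1$, and they are positive for large $\alpha_u$ when $\sigma_u=-1$. All other weights are zero. Let $\theta^*$ have $P^u=P^*$ for $u\in\{1,2\}^B$, with all remaining conditional distributions uniform.

Every term of $e_\theta$ omits a coordinate of $B$, so $\sum_u\sigma_ue_\theta(\langle u,z\rangle,y)=0$. Together with (2) and $\sum_y\rho(z,y)=0$, this gives
$$L(\theta)-L(\theta^*)=\sum_u\Big[\alpha_u\sum_z\nu(z)\,\mathrm{KL}\big(q^*(\cdot\mid z)\,\|\,p_\theta(\cdot\mid\langle u,z\rangle)\big)-\sigma_uJ(P^u)\Big]+L_{\rm anc}(\theta),$$
where $L_{\rm anc}$ is the contribution of the anchors.

Each divergence in this display is convex in the vector $e_\theta(\langle u,z\rangle,\cdot)$. Its gradient at the zero vector is $q_{P^u}(\cdot\mid z)-q^*(\cdot\mid z)$, which sums to zero and is $O(d_u)$, where $d_u=|P^u-P^*|$. Apply (5), Lemma 3(i), and Lemma 3(ii) with $t=\delta/4$. For $\theta$ near $\theta^*$, we obtain
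$$L(\theta)-L(\theta^*)\ \ge\ \sum_u\big(\gamma d_u^2-C_1d_u\delta\big)+\frac{M\delta^2}{8}.$$
Neither $C_1$ nor the neighborhood depends on $M$. The right side is nonnegative once $M\ge2^{|B|+1}C_1^2/\gamma$, so $\theta^*$ is a local maximizer of $\ell$.

Finally, replacing $P^{\mathbf 1}$ by $P'$ in $\theta^*$ lowers $L$ by $\Lambda_\nu(P^*)-\Lambda_\nu(P')>0$. ∎

Suppose that all features have at least three states and that every $W(B)$ is complete. Theorems 2 and 3 then give an exact criterion: spurious local maxima occur for some sample if and only if $c>\kappa_-$.

**Example 2** (Continued). With ternary features, the structure of Example 1 has no spurious local maximum for any sample with at most nine classes. For every $c\ge10$, some sample has one.

**Remark 1.** The three-state hypothesis in Theorem 3 cannot simply be dropped. Consider $Y\to1\leftarrow a$ with binary features and $c=3$. At a local maximizer, (3) shows that the vectors $\lambda$ for $u=0$ and $u=1$ are opposite. Suppose that they are nonzero. The proof of Theorem 2 shows that both matrices $K^u$ have rank two, so both have row space $\lambda^\perp$.

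Choose a nonconstant $v\in\lambda^\perp$ and write $v_y=\sum_sh_u(s)K^u(s,y)$. Multiply $\theta_1(s\mid u,y)$ by $(1+th_u(s))/(1+tv_y)$, and multiply $\theta_0(y)$ by a normalized multiple of $1+tv_y$. The posterior is unchanged, so (4) forces $h_u$, and hence $v$, to be constant. This contradiction shows that every local maximum is global, although $c>\kappa_+=2$.

Theorem 2 does not make local search safe, because an ascent can be drawn toward the boundary of $\Theta$. The next theorem shows that every imperfect structure can trap an ascent, whatever its state spaces.

**Theorem 4.** Let $G$ be imperfect, with arbitrary state spaces, and let $H$ be a positive integer. Some sample has a spurious valley on which $L>H\inf_\Theta L>0$.

*Proof.* Fix a maximal obstruction and a cell $z_0$. Let $\nu$ be supported on class 1, with weight $w_{z_0}=H+1$ at $z_0$ and weight $w_z=1$ at every other cell. Then
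$$\Lambda_\nu(P)=-\sum_zw_z\log q_P(1\mid z).$$
Call a cell $z$ *low* if $q_P(1\mid z)\le1/c$. Some cell is always low, since $\sum_zS_zq_P(1\mid z)=1$ and $\sum_zS_z=c$.

Fix any cell $z^*$ and make the coordinates independent within each class. Give each state that disagrees with $z^*$ probability $\tau$ in class 1 and probability $\tau^2$ in the other classes. As $\tau\to0$, we have $q_P(1\mid z^*)\to1/c$ and $q_P(1\mid z)\to1$ for $z\ne z^*$. Hence $\Lambda_\nu(P)\to w_{z^*}\log c$.

Take an $M$-lift for which the error in Theorem 1 is at most $\frac14\log c$. Then
$$\tfrac34\log c\ \le\ \inf_\Theta L\ \le\ \log c.$$
Let $\mathcal U=\{\theta:L(\theta)<(H+\frac32)\log c\}$, and let $\mathcal C$ be the subset of $\mathcal U$ on which $z_0$ is low for $P^{\mathbf 1}$. The preceding paragraph with $z^*=z_0$ shows that $\mathcal C$ is nonempty, since for small $\tau$ no other cell is low.

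On $\mathcal U$ we have $\Lambda_\nu(P^{\mathbf 1})<(H+2)\log c$. Thus $z_0$ and another cell cannot both be low, and $\mathcal U\setminus\mathcal C$ is exactly the set on which another cell is low. Both sets are closed in $\mathcal U$, so $\mathcal C$ is a union of path components. On $\mathcal C$ we have $L\ge(H+\frac34)\log c$. ∎

These valleys are open, so an initialization with a positive density enters one with positive probability. When $c\le\kappa_-$, Theorem 2 implies that their best values are approached only at the boundary of $\Theta$.

## 5 Computational Complexity for Complete Data

### 5.1 Fixed Structures

For a fixed structure $G$, let $\mathrm{MCL}(G)$ be the following problem. The input consists of the numbers of states in unary, a list of $N$ complete observations, and a rational $\varepsilon\in(0,1]$. The output is a number within $\varepsilon$ of $\sup_\Theta\ell$.

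**Theorem 5.** If $G$ is perfect, then $\mathrm{MCL}(G)$ is solvable in polynomial time. Otherwise it is NP-hard, even for $\varepsilon=1$.

*Proof.* **Perfect structures.** By Lemma 1, we must minimize
$$\sum_{i=1}^N\log\sum_y e^{-\mu_{iy}(w)}$$
over a polynomial number $D$ of real variables. Here $\mu_{iy}$ is the score of the observed class minus the score of $y$ at observation $i$. It is a linear form with coefficients in $\{0,\pm1\}$.

If $w$ is at least as good as $0$, then every $\mu_{iy}(w)\ge-N\log c$. Put $T=N\log c+\log(2Nc/\varepsilon)$. The system $\mu_{iy}(w')\ge\min\{\mu_{iy}(w),T\}$ is feasible and has right sides in $[-T,T]$. By Cramer's rule, it has a solution with entries bounded by $D!\,T$. The loss of that solution exceeds the loss of $w$ by at most $Nce^{-T}\le\varepsilon/2$. It remains to minimize an explicit convex function on this box to accuracy $\varepsilon/2$. The ellipsoid method does so in polynomial time (Grötschel et al., 1988).

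**Imperfect structures.** We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). An instance is a family $\mathcal S$ of three-element subsets of $\{1,\dots,s\}$. The question is whether a subfamily partitions this set. We may assume that $s\ge3$ and $|\mathcal S|\ge2$.

Fix a maximal obstruction and some $j\in W$. Give feature $j$ the state space $\mathcal S$, and make all other features binary. Identify $\mathcal S$ with the cells whose other coordinates are zero. We write $i\in z$ only when $z\in\mathcal S$.

Introduce classes $i^+$ and $i^-$ for each element $i$, and a class $b_z$ for each $z\in\mathcal Z\setminus\mathcal S$. Let $c$ be the total number of classes. Put $d=1/(16cs^2)$ and
$$\nu(z,i^\pm)=1\pm d\quad(i\in z),\qquad \nu(z,b_z)=6\quad(z\notin\mathcal S).$$
All other weights are zero, so each cell has weight six.

For $P\in\mathcal E^c$, define
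$$a_i(z)=\frac{P_{i^+}(z)+P_{i^-}(z)}2,\qquad t_i(z)=\frac{P_{i^+}(z)-P_{i^-}(z)}{2a_i(z)},\qquad \bar q(i\mid z)=\frac{2a_i(z)}{S_z}.$$
Then $\sum_za_i(z)=1$, $|t_i(z)|\le1$ and $\sum_za_i(z)t_i(z)=0$. Let $D_z$ be the divergence of $\nu(\cdot\mid z)$ from $q_P(\cdot\mid z)$ after each pair $i^\pm$ is merged into one class. The chain rule gives
$$\Lambda_\nu(P)=6\sum_zD_z+\sum_i\sum_{z\ni i}\psi(t_i(z)),\tag{6}$$
where
$$\psi(t)=(1+d)\log\frac{1+d}{1+t}+(1-d)\log\frac{1-d}{1-t}.$$
Pinsker's inequality gives $\psi(t)\ge(d-t)^2$, and the power series gives $\psi(0)\le d^2+d^4$.

*An exact cover gives small loss.* Put each class $b_z$ on its own cell. Let $P_{i^\pm}(z)=\tau(1\pm d)$ for each $z\ni i$ outside the cover, and put the remaining mass on the set that covers $i$. These are product distributions, so they lie in $\overline{\mathcal E}$. Every observed pair has positive probability, so $\Lambda_\nu$ extends continuously to this point. All cells outside the cover are fitted exactly. Letting $\tau\to0$ gives
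$$\inf\Lambda_\nu\ \le\ s\psi(0)\ \le\ (s+\tfrac1{16})d^2.$$

*Small loss gives an exact cover.* Suppose that $\Lambda_\nu(P)\le(s+\frac14)d^2$. By (6), every $D_z\le sd^2/4$. Let $\beta_z$ be the posterior probability at $z$ of the classes not observed there. Jensen's inequality gives $D_z\ge-\log(1-\beta_z)\ge\beta_z$. Since $\sum_zS_z=c$,
$$\eta_i:=1-\sum_{z\ni i}a_i(z)\ \le\ \tfrac12\sum_zS_z\beta_z\ \le\ \frac{csd^2}8=\frac d{128s}.$$
It follows that
$$\sum_{z\ni i}a_i(z)\,(d-t_i(z))\ \ge\ d(1-\eta_i)-\eta_i\ \ge\ d\Big(1-\frac1{64s}\Big).$$
Put $\hat a_i=\max_{z\ni i}a_i(z)\le1$. Then $\sum_{z\ni i}a_i(z)^2\le\hat a_i$, and the Cauchy–Schwarz inequality yields
$$\sum_{z\ni i}\psi(t_i(z))\ \ge\ \frac{d^2}{\hat a_i}\Big(1-\frac1{32s}\Big).$$
If some $\hat a_i\le3/4$, then (6) gives
$$\Lambda_\nu(P)\ \ge\ d^2\Big(1-\frac1{32s}\Big)\Big(s+\frac13\Big)\ >\ \Big(s+\frac14\Big)d^2,$$
a contradiction. So each $i$ has a unique set $z(i)\ni i$ with $a_i(z(i))>3/4$.

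By Pinsker's inequality, $|\bar q(i\mid z)-\frac13|\le\sqrt{D_z/2}\le\frac19$ whenever $i\in z$. Hence every $i'\in z(i)$ satisfies $a_{i'}(z(i))\ge a_i(z(i))/2>3/8$. This forces $z(i')=z(i)$, so the sets $z(i)$ form an exact cover.

*Lifting to $G$.* Take the $M$-lift with $M=32C_0^2|\nu|^2/d^2$. By Theorem 1, $\inf L\le(s+\frac1{16})d^2$ if an exact cover exists, and $\inf L\ge(s+\frac3{16})d^2$ otherwise. Multiplying all weights by $24/d^2$ gives integer counts and a gap of three. Since $G$ is fixed, the sample has polynomial size. The constant $L+\ell$ can be computed to accuracy $1/4$ in polynomial time, so an estimate of $\sup\ell$ within one decides the instance. ∎

Theorems 2–5 and Lemma 1 together give the characterization.

**Corollary 1.** For a structure $G$, the following statements are equivalent:

(i) $G$ is perfect;

(ii) for all state spaces, no sample has a spurious local maximum;

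(iii) for some choice of state spaces, no sample has a spurious valley.

If P $\ne$ NP, they are also equivalent to the polynomial-time solvability of $\mathrm{MCL}(G)$.

### 5.2 Binary Variables

The reduction in Theorem 5 uses many classes. We now keep all variables binary and let the structure grow. In a $k$-dependence classifier, every feature is a child of $Y$ and has at most $k$ other parents. All 1-dependence classifiers are perfect. Call an observation *correct* if its label has posterior probability greater than $1/2$.

**Theorem 6.** Given a 2-dependence structure with binary variables and $N$ complete observations, it is NP-hard to distinguish between the following cases:

(i) some $\theta$ makes every observation correct, and $\sup_\Theta\ell=0$;

(ii) every $\theta$ leaves at least $N/240$ observations incorrect, so that $\sup_\Theta\ell\le-N\log2/240$.

*Proof.* Consider CNF formulas with three distinct variables in each clause. Håstad (2001) proved that, for every $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a fraction $7/8+\varepsilon$ of the clauses. We use the fraction $9/10$. Let the formula have variables $v_1,\dots,v_s$ and $t$ clauses.

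*Construction.* For each $i$, introduce features $A_i\to C_i\leftarrow A_i'$. Add features $U_0,\dots,U_6$, and make all features children of $Y\in\{+,-\}$. Describe a configuration by the set of features equal to one, and put
$$I(v_i)=\{A_i,A_i',C_i\},\qquad I(\neg v_i)=\{A_i,A_i'\}.$$
Let $o_i$ be the number of clauses that contain $v_i$ or $\neg v_i$. The sample is as follows.

| Configuration | Label | Copies of each |
|---|---|---|
| $\emptyset$ and $\{U_0,\dots,U_6\}$ | $-$ | $t$ |
| $\{U_k\}$, for $1\le k\le6$ | $+$ | $t$ |
| $\{C_i\}$ | $+$ | $o_i$ |
| $\{A_i\},\ \{A_i,C_i\},\ \{A_i'\},\ \{A_i',C_i\}$ | $-$ | $o_i$ |
| $\{U_0\}\cup I(l_1)\cup I(l_2)\cup I(l_3)$, for each clause $l_1\vee l_2\vee l_3$ | $+$ | $1$ |

Its size is $N=8t+15t+t=24t$.

The log-odds have the form $f(x)=f_0+\sum_jf_j(x_j\mid x_{\pi_j})$, where $f_j$ is the log-ratio of the tables for the two classes. For each parent configuration, the two values of $f_j$ have opposite signs or are both zero. Conversely, every such pair can be realized: choose a positive distribution for class $-$ under which $e^{f_j}$ has mean one. In particular, positive multiples of realizable log-odds are realizable.

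*Satisfiable formulas.* Fix a satisfying assignment and let $\eta=1/(2s)$. Listing the values at states zero and one, set
$$f_0=-1,\qquad f_{U_0}=(6,-6),\qquad f_{U_k}=(-1,1)\quad(k\ge1),\qquad f_{A_i}=f_{A_i'}=(0,0).$$
Let $f_{C_i}$ equal $(-\eta,2)$ at parent values $(0,0)$, and let it equal $(0,0)$ when the parents differ. At parent values $(1,1)$, let it equal $(-\eta,14)$ if $v_i$ is true and $(14,-\eta)$ otherwise.

With $\eta$ replaced by zero, every observation would have the correct sign with margin at least one. The terms $-\eta$ change $f$ by at most $1/2$, so all observations are correct. Multiplying $f$ by a growing constant gives $\ell\to0$.

*Few errors give a good assignment.* Suppose that fewer than $t/10$ observations are incorrect. Then those in the first two rows of the table are all correct. Put $b=-f(\emptyset)>0$ and $\varphi=f-f(\emptyset)$. The function $\varphi$ is additive over the connected components of the feature graph. We have $\varphi(\{U_k\})>b$ for $k\ge1$ and $\sum_{k=0}^6\varphi(\{U_k\})<b$. Hence
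$$\varphi(\{U_0\})<-5b.$$

Call $i$ *intact* if its five configurations in the third and fourth rows are correct. On its component, write
$$\varphi(a,a',x)=g(a,a')+f_{C_i}(x\mid a,a'),$$
where $g$ is a function of $a$ plus a function of $a'$. By the sign condition on $f_{C_i}$, the value $g(a,a')$ lies between $\varphi(a,a',0)$ and $\varphi(a,a',1)$. For intact $i$, this gives $g(0,0)\ge0$, $g(1,0)<b$ and $g(0,1)<b$. Therefore
$$g(1,1)=g(1,0)+g(0,1)-g(0,0)<2b.$$
Thus at most one literal $l$ of $v_i$ has $\varphi(I(l))>2b$. Make that literal true if it exists, and assign all remaining variables arbitrarily.

A correct clause observation satisfies $\sum_{k=1}^3\varphi(I(l_k))>6b$. If its variables are intact, the clause is therefore satisfied. A variable that is not intact causes at least $o_i$ errors and affects only $o_i$ clauses. Hence fewer than $t/10$ clauses are unsatisfied. Since $t/10=N/240$, the theorem follows. ∎

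Unless P = NP, the optimal log-loss $\inf_\Theta(-\ell)$ of these classifiers cannot be approximated in polynomial time within any multiplicative factor. The optimal average log-loss cannot be approximated within any additive constant smaller than $\log2/480$.

## 6 Conclusion

Perfectness is the exact structural boundary for discriminative training on complete data. By collapsing the conditional likelihood onto an obstruction hull, we showed that every imperfect structure admits spurious valleys, spurious local maxima and NP-hard instances. The two kinds of trap behave differently: valleys occur for all state spaces, whereas spurious local maxima with positive parameters require more than $\kappa_-$ classes. For binary dependence classifiers, allowing a second feature parent turns a convex problem into an inapproximable one.

Some finer questions remain. For prescribed state spaces, we have not determined whether spurious local maxima occur when $\kappa_-<c\le\kappa_+$, and Remark 1 shows that binary variables in an obstruction can raise the threshold. The reduction for a fixed structure uses a growing number of classes, so it does not classify the complexity when that number is also fixed. Finally, all negative results concern worst-case samples.
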